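# Curvature and the Geometry of Multitask Learning: Sharp Rates beyond the Two-Term Benchmark

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Chakraborty and Kpotufe showed that, for smooth links, the subspace shared by many single-index tasks can be estimated at a two-term rate that involves only the smallest nonzero eigenvalue of the task covariance. We determine how far this rate can be improved. Over their parameter class it cannot be improved for any Lipschitz link, and it is attained without logarithmic factors. When the tasks are spread over the subspace, the curvature of the link near the origin produces a second rate, and the minimax risk is the smaller of the two. Our bounds match up to constants for every rank $k\ne3$, and up to the square root of a logarithm for $k=3$. For the ReLU link the gain can be polynomial and depends on the leading eigenvalues. No link whose derivative has bounded variation admits a faster rate than ReLU.

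## 1 Introduction

Pretraining pools many small prediction problems in order to learn the features they share. In a basic statistical model of this practice, each task has a single-index regression function, and the task parameters span an unknown low-dimensional subspace. Cai, Chakraborty and Kpotufe (2026), hereafter CCK, obtained sharp or nearly sharp rates for estimating this subspace. Their rate depends on the tasks only through the weakest direction of the task covariance.

For nonlinear links, one term of their lower bound comes from a cancellation between tasks of opposite sign, which they control through the second derivative of the link. The ReLU link has no bounded second derivative, and opposite tasks do not cancel under it. This leads to the following question.

> *How much faster than the two-term rate can the shared subspace be learned, and which properties of the link and of the tasks decide this?*

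### 1.1 Problem Formulation

Each task $t\in[T]$ provides $n$ independent pairs $(X_{t,i},Y_{t,i})$, independently of the other tasks, with
$$X_{t,i}\sim N(0,I_d),\qquad \mathbb E[Y_{t,i}\mid X_{t,i}]=g(\beta_t^\top X_{t,i}),\qquad \|\beta_t\|\le1 .$$
The responses are Gaussian with unit variance (*regression*) or Bernoulli (*classification*). The target is $\mathcal V=\operatorname{span}(\beta_1,\dots,\beta_T)$, whose dimension $k$ is known.

Let $\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of $\Sigma=T^{-1}\sum_t\beta_t\beta_t^\top$, and let $\mathcal P(\lambda)$ be the class of task collections with $\lambda_k\ge\lambda$. The benchmark rate on this class is
$$\mathcal R_\star=\left[\sqrt{\frac{d}{Tn\lambda}}+\sqrt{\frac{d}{Tn^2\lambda^2}}\right]\wedge1. \tag{1}$$
For twice differentiable links and $n\gtrsim k$, CCK prove that (1) is minimax for classification when $T\lesssim de^{cn}$. They prove that it is minimax up to logarithms for additive-noise regression when $T\lesssim de^{c\sqrt n}$. The next example suggests that a kink changes the answer.

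**Example 1.** Let $g(v)=v_+$, and divide the tasks equally among the four vectors $\pm\sqrt{\lambda_1}e_1\pm\sqrt{\lambda_2}e_2$. Pooling all tasks gives the regression function
$$\frac1T\sum_tg(\beta_t^\top x)=\frac12\max\bigl\{\sqrt{\lambda_1}|x_1|,\ \sqrt{\lambda_2}|x_2|\bigr\}.$$
On a wedge of probability about $\sqrt{\lambda_2/\lambda_1}$, its slope in the weak direction has order $\sqrt{\lambda_2}$. One observation should therefore carry information $\lambda_2^{3/2}\lambda_1^{-1/2}$ about that direction. The second term of (1) corresponds to information $n\lambda_2^2$ per observation, which is smaller when $n^2\lambda_1\lambda_2\ll1$.

### 1.2 Our Contribution

**• A rotation lemma.** We reduce lower bounds for the shared subspace to one conditional expectation within a single task (Theorem 3.1). It replaces the comparison of mixture divergences used by CCK and introduces no remainder that grows with $T$.

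**• The benchmark for every Lipschitz link.** On $\mathcal P(\lambda)$, the rate (1) is a lower bound without any second derivative and without any upper limit on $T$ (Theorem 3.2). The hard instances hide *which* tasks are active, in place of their signs. We also attain (1) without logarithms, which closes the gap in CCK for additive-noise regression.

**• A second rate, governed by curvature.** Define
$$m(x)=\frac1T\sum_t|x^\top\beta_t|,$$
the support function of the zonotope generated by the tasks. Suppose that $m\ge\rho$ on the unit sphere of $\mathcal V$, that $\sum_{j\ge1}\lambda_j\le\Lambda_1$, and that $\sum_{j\ge2}\lambda_j\le\Lambda_2$. We show that the minimax risk is then
$$\mathcal R_\star\wedge\sqrt{\frac{d}{Tn\rho^4J}},$$
where $J$ is an explicit Gaussian average of the squared curvature of the link (Theorems 3.3 and 3.4). Table 1 evaluates $J$ for several links.

| Link $g$ | Order of $J(R,r)$, for $r\le R\le1$ |
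|---|---|
| ReLU | $1/(Rr)$ |
| Softplus $\tau\log(1+e^{v/\tau})$, $\tau\le1$ | $1/\{(R+\tau)(r+\tau)\}$ |
| $g'(v)=1+(v_+^\alpha\wedge1)$, $0<\alpha<1/2$ | $r^{2\alpha-1}/R$ |
| The same link, $\alpha=1/2$ | $\log(eR/r)/R$ |
| The same link, $1/2<\alpha\le1$ | $R^{2\alpha-2}$ |

*Table 1. For $k\ge3$ take $(R,r)=(\sqrt{\Lambda_1},\sqrt{\Lambda_2})$; smaller ranks are covered by (4). Constants are uniform in $\tau$.*

In particular, the leading eigenvalues enter the minimax rate for every Hölder exponent $\alpha<1$ of $g'$.

### 1.3 Other Related Work

**Shared representations.** Tripuraneni, Jin and Jordan (2021) and Duchi, Feldman, Hu and Talwar (2022) study linear tasks. Niu, Su, Xu and Yang (2024) prove the lower bound (1) for linear tasks. Their upper bound, which extends to logistic and ReLU models, is of order at least (1). Even and Massoulié (2025) treat more general losses. Yang and Wu (2026) compute the Fisher information and minimax risk for linear tasks with Gaussian random effects. We know of no earlier minimax rate for this problem that depends on the regularity of the link.

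**Lower bounds.** Rotating a single basis vector follows Niu et al. and CCK, and the hidden-sign prior is due to CCK. Rare weak signals are a classical device in detection theory (Ingster, 1997). We add an exact information formula, and a random displacement of the strong part of each task that conceals the location of the kink.

**Estimators.** The two-replica estimator is taken from Niu et al. Our second estimator starts from principal Hessian directions (Li, 1992), which Diakonikolas, Kane, Kontonis and Zarifis (2020) applied to positive sums of ReLUs. Localizing around a pilot direction appears in Hristache, Juditsky, Polzehl and Spokoiny (2001) and, with Gaussian weights, in Diakonikolas, Kane and Stewart (2018). Lemma A.2 uses a decomposition familiar from heteroskedastic PCA (Zhou and Chen, 2025).

### 1.4 Organization and Notation

Section 2 states the assumptions and Section 3 the results. Section 4 proves the rotation lemma, and Section 5 derives the lower bounds from it. The appendices contain the upper bounds and the remaining calculations.

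We write $\|\cdot\|$ for the Euclidean and operator norms, $P_{\mathcal U}$ for the projector onto $\mathcal U$, and $\sin_\Theta(\mathcal U,\mathcal W)=\|P_{\mathcal U}-P_{\mathcal W}\|$. The minimax risk over a class $\mathcal C$ is
$$\mathfrak R(\mathcal C)=\inf_{\widehat{\mathcal V}}\sup_{\mathcal C}\mathbb E\sin_\Theta(\widehat{\mathcal V},\mathcal V).$$
Throughout, $Z\sim N(0,1)$, $\phi_s$ is the $N(0,s^2)$ density, and $\operatorname{av}$ means $T^{-1}\sum_t$. Positive constants $c,C$ depend only on the constants $L,a_0,b_0$ below.

## 2 Preliminaries

**Responses.** In both models, $Y$ given $X$ has density $p_\theta(y)=e^{\theta y-\psi(\theta)}$ with respect to a fixed measure, where $\theta=h(\beta_t^\top X)$. For regression, $h=g$ and $\psi(\theta)=\theta^2/2$. For classification, $h=\operatorname{logit}g$ and $\psi(\theta)=\log(1+e^\theta)$.

Thus $g=\psi'\circ h$ and $|\psi''|,|\psi'''|\le1$. The residual $Y-g(\beta_t^\top X)$ is conditionally sub-Gaussian with variance proxy one. The score for the index is $S(y,v)=h'(v)\{y-g(v)\}$.

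**Condition 2.1.** Fix $L\ge1$ and $a_0,b_0>0$. Each result uses some of the following assumptions.

- **(L)** $h$ is $L$-Lipschitz and $|h(0)|\le L$.
- **(A)** $|\mathbb Eg'(sZ)|\ge a_0$ for $0<s\le1$.
- **(U)** As measures, $|dh'|\le\mu:=m_0\delta_0+f(v)\,dv$, where $m_0\ge0$ and $f\ge1$ is even and nonincreasing in $|v|$. The function $B(s):=\int\phi_s\,d\mu$ satisfies $B(1)\le L$.
- **(C)** With $B$ as in (U), $\int\phi_s\,dg'\ge b_0B(s)$ for $0<s\le1$.

Condition (A) is the alignment condition of CCK. Condition (U) bounds the curvature by an envelope, and (C) says that the link attains this envelope on average. Under (U) we use the right-continuous version of $h'$.

The links in Table 1 satisfy all four conditions. Their envelopes are $\delta_0+dv$, $(1+g'')\,dv$ and $(1+|v|^{\alpha-1})\,dv$. On $(0,1]$ the corresponding $B(s)$ has order $1/s$, $1/(s+\tau)$ and $s^{\alpha-1}$. The classification link $1/(1+e^{-v_+})$ satisfies the conditions with the ReLU envelope.

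**Curvature functional.** For $a\ge0$ and $b>0$, set
$$J(a,b)=\mathbb E\,B\bigl(\sqrt{a^2Z^2+b^2}\bigr)^2. \tag{2}$$
Substituting the three orders of $B$ gives Table 1.

**Lemma 2.2.** Assume (U), and let $0<\theta\le1$.

(a) $B(s)$ is nonincreasing and $sB(s)$ is nondecreasing.

(b) $J$ is nonincreasing in each argument, and $J(\theta a,\theta b)\le\theta^{-2}J(a,b)$. If $b\le a$, then $J(a,\theta b)\le C\theta^{-1}J(a,b)$.

(c) $(\mu*\phi_s)(v)\le CB(\sqrt{s^2+v^2})$ for all $s>0$ and $v\in\mathbb R$.

The proof is in Appendix A.

**Spread tasks.** Let $\mathcal S=\mathcal S(\lambda,\rho,\Lambda_1,\Lambda_2)$ consist of the collections in $\mathcal P(\lambda)$ such that
$$\min_{x\in\mathcal V,\ \|x\|=1}m(x)\ge\rho,\qquad \sum_{j\ge1}\lambda_j\le\Lambda_1,\qquad\sum_{j\ge2}\lambda_j\le\Lambda_2. \tag{3}$$
Jensen's inequality gives $\lambda_k\ge\rho^2$. We take $0<\rho^2\le\lambda\le\Lambda_2\le\Lambda_1\le1$ throughout. The collection in Example 1 satisfies the first constraint with $\rho=\sqrt{\lambda_2/2}$. Finally, put
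$$(R,r)=\begin{cases}(\rho,\rho),&k=1,\\(\sqrt{\Lambda_1},\rho),&k=2,\\(\sqrt{\Lambda_1},\sqrt{\Lambda_2}),&k\ge3,\end{cases}\qquad\qquad\mathcal R_{\rm c}=\sqrt{\frac{d}{Tn\rho^4J(R,r)}}. \tag{4}$$

## 3 Overview of Main Results

### 3.1 General Rotation Lemma

**Setting.** Let $\pi$ be the law of a bounded random pair $(\gamma,b)\in\operatorname{span}(e_1,\dots,e_{k-1})\times\mathbb R$. For a unit vector $u$ orthogonal to $e_1,\dots,e_{k-1}$, generate the data $D=(X_i,Y_i)_{i\le n}$ of one task from $\beta=\gamma+bu$. Define
$$I(\pi)=n\,\mathbb E\Bigl(\mathbb E\bigl[b\,S(Y_1,\beta^\top X_1)\bigm|D\bigr]\Bigr)^2. \tag{5}$$
By rotational invariance, $I(\pi)$ does not depend on $u$.

**Theorem 3.1 (Rotation lemma).** Assume (L) and $k\le d/2$. Let $\mathcal C$ be a rotation-invariant class of rank-$k$ task collections. Draw $(\gamma_t,b_t)\sim\pi_t$ independently, and suppose that $(\gamma_t+b_tu)_{t\le T}\in\mathcal C$ with probability at least $3/4$. Then
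$$\mathfrak R(\mathcal C)\ge c\left(1\wedge\sqrt{\frac{d}{\sum_tI(\pi_t)}}\right).$$

### 3.2 Lipschitz Links

**Estimator.** Let $\bar Y=(-K)\vee(Y\wedge K)$, where the constant $K$ is given by Lemma A.3. Take two disjoint blocks of $\lfloor n/2\rfloor$ observations from every task. Let $A_1,A_2\in\mathbb R^{T\times d}$ have as rows the averages of $\bar YX$ over the first and second blocks. Estimate $\mathcal V$ by the top-$k$ eigenspace of $A_1^\top A_2+A_2^\top A_1$.

**Theorem 3.2 (The benchmark for Lipschitz links).** Assume (L), and let $\mathcal P(\lambda)$ be nonempty.

(a) If $k\le d/2$, and either $k\lambda\le1/4$ or $n\ge k$, then $\mathfrak R(\mathcal P(\lambda))\ge c\mathcal R_\star$.

(b) If (A) holds and $n\ge2$, the estimator above has risk at most $C\mathcal R_\star$ on $\mathcal P(\lambda)$.

Thus no Lipschitz link permits an improvement over the whole class of CCK. Any faster rate must use further information about the tasks.

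### 3.3 Links with Curvature at the Origin

**Estimator.** Let $N=T\lfloor n/2\rfloor$. Pool the first blocks of all tasks, and let $\hat v$ be a top unit eigenvector of
$$\widehat H=\frac1N\sum_{\text{first blocks}}\bar Y\,(XX^\top-I).$$
Put $\Pi=I-\hat v\hat v^\top$ and $j_0=\lfloor\log_2(R/r)\rfloor$. For $0\le j\le j_0$, let $B_j=B(2^{-j}R)$ and $w_j=B_j-B_{j-1}\ge0$, with $B_{-1}=0$. Define
$$w(z)=\sum_{j=0}^{j_0}w_je^{-(4^j-1)z^2/2},\qquad \widehat M=\frac1N\sum_{\text{second blocks}}\bar Y\,w(\hat v^\top X)\,\Pi(XX^\top-I)\Pi .$$
The estimate is the span of $\hat v$ and the top $k-1$ eigenvectors of $\widehat M$ within $\hat v^\perp$. The weight $w$ emphasizes observations near the hyperplane $\hat v^\perp$, which locates the wedge of Example 1.

**Theorem 3.3 (Curvature upper bound).** Assume (L), (U), (C) and $n\ge2$. This estimator has risk at most $C\mathcal R_{\rm c}$ on $\mathcal S$.

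**Theorem 3.4 (Curvature lower bound).** Assume (L) and (U). There is a numerical constant $C_0$ such that, whenever
$$k\le d/2,\qquad T\ge C_0k,\qquad \Lambda_2\ge C_0k\lambda, \tag{6}$$
we have
$$\mathfrak R(\mathcal S)\ge c\,\Gamma^{-1/2}\,(\mathcal R_\star\wedge\mathcal R_{\rm c}).$$
Here $\Gamma=1$ if $k\ne3$, and $\Gamma=\log(e\Lambda_2/\rho^2)$ if $k=3$.

Any member of $\mathcal S$ has $T\ge k$ and $\Lambda_2\ge(k-1)\lambda$, so the last two conditions in (6) ask only for constant slack when $k\ge2$. Using whichever estimator has the smaller bound gives the minimax rate.

**Corollary 3.5 (Minimax rate).** Under all of Condition 2.1, (6), $n\ge2$ and $k\ne3$,
$$\mathfrak R(\mathcal S)\asymp\mathcal R_\star\wedge\mathcal R_{\rm c}.$$

**Corollary 3.6 (ReLU is extremal).** Assume (6), $n\ge2$ and $k\ne3$. For ReLU regression,
$$\mathfrak R(\mathcal S)\asymp\mathcal R_\star\wedge\sqrt{\frac d{Tn}}\times\begin{cases}\rho^{-1},&k=1,\\ \Lambda_1^{1/4}\rho^{-3/2},&k=2,\\(\Lambda_1\Lambda_2)^{1/4}\rho^{-2},&k\ge4.\end{cases}$$
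The right side is a lower bound, up to constants, for every link that satisfies (L) and whose $h'$ has total variation at most $2L$. This includes every convex Lipschitz regression link.

**Remark 3.7 (A second phase transition).** Take ReLU and $\rho^2=\lambda$. For $k=1$, the second term of (1) disappears. For $k=2$, the risk has order
$$\left[\sqrt{\frac d{Tn\lambda}}\;\min\Bigl\{1+\frac1{\sqrt{n\lambda}},\ \Bigl(\frac{\Lambda_1}\lambda\Bigr)^{1/4}\Bigr\}\right]\wedge1 .$$
Suppose that $n\Lambda_1\gg1$ and that the bound is below one. As $\lambda$ decreases, the risk scales first as $\lambda^{-1/2}$, then as $\lambda^{-1}$, and finally as $\lambda^{-3/4}$. The first change occurs at $n\lambda\asymp1$, as in CCK. The new one occurs at $n^2\Lambda_1\lambda\asymp1$.

## 4 Analysis of the Rotation Lemma

Let $\mathcal L_\beta=\prod_ip_{h(\beta^\top X_i)}(Y_i)$. The data of one task then have density $q_u=\mathbb E_\pi\mathcal L_{\gamma+bu}$ with respect to a measure that does not depend on $u$.

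**Lemma 4.1 (Information identity).** If $u$ and $u'$ make an angle $\varphi_0<\pi/2$, then
$$\int(\sqrt{q_u}-\sqrt{q_{u'}})^2\le\tfrac14\varphi_0^2\,I(\pi).$$

*Proof.* Let $u_\varphi$, $0\le\varphi\le\varphi_0$, be the unit-speed arc from $u$ to $u'$. Since $h$ is Lipschitz, the likelihood is absolutely continuous in $\varphi$. Fubini's theorem gives, almost everywhere,
$$\frac{\partial_\varphi q_{u_\varphi}}{q_{u_\varphi}}=\sum_{i=1}^n(\dot u_\varphi^\top X_i)\;\mathbb E\bigl[b\,S(Y_i,\beta^\top X_i)\bigm|D\bigr].$$
The conditional expectations depend only on the responses and on the projections of the $X_i$ onto $\operatorname{span}(e_1,\dots,e_{k-1},u_\varphi)$. The unit vector $\dot u_\varphi$ is orthogonal to this span. Hence the variables $\dot u_\varphi^\top X_i$ are independent standard normals, independent of all the conditional expectations.

By exchangeability, the displayed score has second moment exactly $I(\pi)$. Integrate $\partial_\varphi\sqrt{q_{u_\varphi}}$ along the arc and apply Cauchy–Schwarz. ∎

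*Proof of Theorem 3.1.* Let $p=d-k\ge d/2$ and $\epsilon\le1/2$. For $\nu\in\{\pm1\}^p$, put
$$u_\nu=\sqrt{1-\epsilon^2}\,e_k+\frac\epsilon{\sqrt p}\sum_{j\le p}\nu_je_{k+j},\qquad\mathcal V_\nu=\operatorname{span}(e_1,\dots,e_{k-1},u_\nu).$$
Writing $d_H$ for Hamming distance, we have
$$\sin_\Theta(\mathcal V_\nu,\mathcal V_{\nu'})\ge\frac{\|u_\nu-u_{\nu'}\|}{\sqrt2}\ge\frac{\epsilon\,d_H(\nu,\nu')}p.$$

Neighbouring vertices make an angle of at most $4\epsilon/\sqrt p$. Squared Hellinger distance is subadditive over tasks, and Hellinger distance dominates total variation. By Lemma 4.1, the data laws at neighbouring vertices are therefore within total variation $1/4$ if
$$\epsilon=\tfrac18\Bigl(1\wedge\sqrt{p\big/\textstyle\sum_tI(\pi_t)}\Bigr).$$

Now condition the prior on membership in $\mathcal C$. This event does not depend on $\nu$. Conditioning changes each data law by at most $1/4$ in total variation, so neighbouring laws remain within $3/4$.

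Assouad's lemma (Tsybakov, 2009, Theorem 2.12) shows that every $\hat\nu$ has average Hamming risk at least $(p/2)(1-3/4)=p/8$. Given an estimator $\widehat{\mathcal V}$, choose $\hat\nu$ so that $\mathcal V_{\hat\nu}$ is nearest to it. The triangle inequality then gives a risk of at least $\epsilon/16$. ∎

## 5 Instantiations of the Rotation Lemma

Jensen's inequality in (5) always gives
$$I(\pi)\le nL^2\,\mathbb Eb^2. \tag{7}$$
To improve on (7) we use the identity
$$\frac{p_\theta\,p_{\theta'}}{p_{\theta''}}=e^{\Omega}\,p_{\theta+\theta'-\theta''},\qquad|\Omega|\le|\theta-\theta''|\,|\theta'-\theta''|. \tag{8}$$
Here $\Omega=\psi(\theta+\theta'-\theta'')-\psi(\theta)-\psi(\theta')+\psi(\theta'')$, and the bound follows from $|\psi''|\le1$.

Put $c_1=(400L)^{-2}$. We call the parameters *weak* if $n\lambda<c_1$ and $Tn\lambda>d$. Then
$$\mathcal R_\star\asymp1\wedge\sqrt{\frac d{Tn^2\lambda^2}}\ \ \text{in the weak case},\qquad \mathcal R_\star\asymp1\wedge\sqrt{\frac d{Tn\lambda}}\ \ \text{otherwise}. \tag{9}$$

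### 5.1 Hiding the Active Tasks

In the weak case, define the *diluted prior* by $\gamma=0$ and
$$b=\eta_0\cdot\operatorname{Bernoulli}(\kappa),\qquad\eta_0^2=\frac1{4L^2n},\qquad\kappa=64L^2n\lambda\le\frac12 .$$

**Lemma 5.1.** The diluted prior satisfies $I(\pi)\le Cn^2\lambda^2$. If $T'\ge T/4$ tasks are drawn from it, then with probability at least $7/8$ their contribution to $\operatorname{av}b_t^2$ lies in $[2\lambda,24\lambda]$.

*Proof.* Write $z_i=u^\top X_i$, $S_1=S(Y_1,\eta_0z_1)$ and $\mathcal L_1=\mathcal L_{\eta_0u}$. The conditional expectation in (5) equals
$$\frac{\kappa\eta_0S_1\mathcal L_1}{(1-\kappa)\mathcal L_0+\kappa\mathcal L_1}.$$
Consequently $I(\pi)\le2n\kappa^2\eta_0^2\int S_1^2\mathcal L_1^2/\mathcal L_0$.

This integral factors over observations. By (8), each observation $i\ge2$ contributes at most $\mathbb Ee^{Z^2/(4n)}=(1-1/(2n))^{-1/2}$. The first contributes at most $L^2\,\mathbb E(1+Z^2)e^{Z^2/4}$. The integral is therefore bounded, and $n\kappa^2\eta_0^2\le Cn^2\lambda^2$.

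The number of active tasks is binomial with mean $T'\kappa\ge16L^2Tn\lambda\ge32$. By Chebyshev's inequality, it lies between $1/2$ and $3/2$ times its mean with probability at least $7/8$. Since $\kappa\eta_0^2=16\lambda$, the second claim follows. ∎

*Proof of Theorem 3.2(a).* Outside the weak case, take any member of $\mathcal P(\lambda)$ and shrink it until $\lambda_k=\lambda$. Rotate it so that $\mathcal V=\operatorname{span}(e_1,\dots,e_k)$ and $e_k$ is an eigenvector for $\lambda_k$. With these deterministic coefficients, (7) gives $\sum_tI(\pi_t)\le L^2Tn\lambda$. Apply Theorem 3.1 and (9).

In the weak case, $T\ge2k$, and either hypothesis gives $k\lambda\le1/4$. For each $j<k$, assign $\lfloor T/(2k)\rfloor$ tasks the vector $2\sqrt{k\lambda}\,e_j$. These tasks have $I=0$ and supply an eigenvalue of at least $\lambda$ along $e_j$.

At least $T/2$ tasks remain, and we draw them from the diluted prior. Lemma 5.1, Theorem 3.1 and (9) complete the proof. ∎

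### 5.2 Hiding the Signs and the Kink

Dilution makes $m(u)$ small, so it cannot by itself produce members of $\mathcal S$. We combine it with tasks whose weak coefficient has a random sign.

**Lemma 5.2.** Assume (L) and (U), and put $\delta_n=1/(12L\sqrt n)$. Let $b$ be uniform on $\{\pm\eta\}$, where $0<\eta\le\delta_n$. Independently, let $\gamma\in\operatorname{span}(e_1,\dots,e_j)$, where $j\le3\wedge(k-1)$, have constant norm $a$ and support of diameter at most $a\wedge\delta_n$. Then, for an independent copy $\gamma'$ of $\gamma$,
$$I(\pi)\le Cn^2\eta^4+Cn\eta^4\,\mathbb E\,J\Bigl(a,\sqrt{\eta^2+\|\gamma-\gamma'\|^2}\Bigr).$$

The first term reflects what a task reveals about its sign. The second is the squared curvature of the link after smoothing by the uncertainty in $\gamma$. The proof is in Appendix C.

*Proof of Theorem 3.4.* We use three groups of $T'=\lfloor T/3\rfloor\ge T/4$ tasks and set any remaining task vectors to zero.

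**Group 1.** There exist $\sigma_1,\dots,\sigma_{T'}\in\{\pm1\}^{k-1}$ such that
$$\frac1{T'}\sum_t|x^\top\sigma_t|\ge\frac{\|x\|}2\quad\text{for all }x\in\mathbb R^{k-1}.$$
Indeed, for uniform signs and unit $x$, Khintchine's inequality gives $\mathbb E|x^\top\sigma_t|\ge1/\sqrt2$. Symmetrization and contraction bound the expected uniform one-sided deviation of the average by $2\sqrt{k/T'}\le1/5$ (Ledoux and Talagrand, 1991, Chapters 4 and 6). Take $\gamma_t=16\sqrt\lambda\,\sigma_t$ and $b_t=0$.

**Group 2.** Use the diluted prior in the weak case. Otherwise take $\gamma_t=0$ and $b_t=2\sqrt\lambda$.

**Group 3.** Let $b_t$ be uniform on $\{\pm\eta\}$ with $\eta=32\rho$. If $k=1$, take $\gamma_t=0$. Otherwise put
$$j=3\wedge(k-1),\qquad a=\frac{\sqrt{\Lambda_1}}2,\qquad \ell=\frac{\sqrt{\Lambda_2}\wedge n^{-1/2}}{24L},$$
and let $\gamma_t$ be independent of $b_t$ and uniform on
$$\{\gamma\in\operatorname{span}(e_1,\dots,e_j):\ \|\gamma\|=a,\ \|\gamma-ae_1\|\le\ell\}.$$
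This set is a point for $k=2$, an arc for $k=3$, and a spherical cap for $k\ge4$.

**Membership in $\mathcal S$.** Write a unit vector of $\operatorname{span}(e_1,\dots,e_{k-1},u)$ as $x=x'+x_ku$. Group 1 contributes at least $2\sqrt\lambda\|x'\|$ to $m(x)$, and hence at least $4\lambda\|x'\|^2$ to $x^\top\Sigma x$. With probability at least $7/8$, Group 2 contributes at least $\lambda x_k^2$ to $x^\top\Sigma x$ and at most $24\lambda$ to the trace. Thus $\lambda_k\ge\lambda$.

Given the $\gamma_t$ of Group 3, Sauer's lemma shows that there are at most $(T'+1)^3$ patterns $(\operatorname{sgn}(y^\top\gamma_t))_t$ as $y$ varies, where $\operatorname{sgn}0=1$. By Hoeffding's inequality, the signs of the $b_t$ agree with every such pattern in at least $T'/4$ places, except with probability $(T'+1)^3e^{-T'/8}\le1/8$.

Apply this with $y=\operatorname{sgn}(x_k)x'$. At each place of agreement, $|x^\top\beta_t|\ge\eta|x_k|$. Group 3 therefore contributes at least $2\rho|x_k|$ to $m(x)$, and $m(x)\ge\rho$.

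For a numerical constant $C_1$, we also have
$$\operatorname{tr}\Sigma\le\frac{\Lambda_1}4+C_1k\lambda,\qquad\sum_{i\ge2}\lambda_i\le\operatorname{tr}\Sigma-e_1^\top\Sigma e_1\le\ell^2+C_1k\lambda ,$$
where the second display is needed only for $k\ge2$. For large $C_0$, these bounds give (3), and all task norms are at most one. The collection thus belongs to $\mathcal S$ with probability at least $3/4$.

**Information.** Outside the weak case, (7) gives $\sum_tI(\pi_t)\le CTn\lambda$. The lower bound $c\mathcal R_\star$ then follows from Theorem 3.1 and (9).

In the weak case, $\eta\le\delta_n$ and Lemma 5.2 applies to Group 3. Denote the expectation in that lemma by $\bar J$. We claim that
$$\bar J\le C\Gamma\{J(R,r)+n\}. \tag{10}$$
For $k=1$, we have $\bar J\le B(\rho)^2\le CJ(\rho,\rho)$. For $k=2$, we have $\bar J\le J(R/2,\rho)\le4J(R,\rho)$.

For $k\ge3$, put $\delta=\|\gamma-\gamma'\|$. Lemma 2.2(b) gives
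$$\bar J\le CJ(a,\ell)\Bigl(1+\mathbb E\frac\ell{\eta\vee\delta}\Bigr).$$
On a two-dimensional sphere, a cap of chordal radius $s$ has area proportional to $s^2$. For $k\ge4$ this yields $\mathbb P(\delta\le s)\le s^2/\ell^2$, so the last expectation is at most $2$. For $k=3$, we have $\mathbb P(\delta\le s)\le Cs/\ell$, so it is at most $C\log(e+\ell/\eta)\le C\Gamma$.

If $\Lambda_2\le1/n$, then $J(a,\ell)\le CJ(R,r)$ by scaling. Otherwise $J(a,\ell)\le B(\ell)^2\le L^2/\ell^2\le Cn$. This proves (10).

Since $\rho^2\le\lambda$, Lemmas 5.1 and 5.2 now give
$$\sum_tI(\pi_t)\le C\Gamma T\bigl\{n^2\lambda^2+n\rho^4J(R,r)\bigr\}.$$
Theorem 3.1 and (9) finish the proof. ∎

*Proof of Corollary 3.6.* For ReLU, $J(R,r)\asymp1/(Rr)$, so the first claim follows from Corollary 3.5. For the second, Remark C.1 shows that Lemma 5.2 holds with the ReLU functional $J$ whenever $h'$ has bounded variation. The proof of Theorem 3.4 then applies unchanged. ∎

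## 6 Discussion

The second term of the benchmark has two sources: the learner may not know which tasks are active, and may not know their signs. The first obstruction affects every Lipschitz link, and dilution exploits it on $\mathcal P(\lambda)$. Curvature at the origin weakens the second. The strong directions then act as a nuisance, because they move the index away from the region of high curvature. This is why the leading eigenvalues enter the rate.

The gain has a definite limit. For $k\ge4$ and $n\sqrt{\Lambda_1\Lambda_2}\gtrsim1$, Corollary 3.6 shows that no link with a derivative of bounded variation improves on (1).

We have not determined the exact logarithmic factor for $k=3$. The estimator in Theorem 3.3 uses $B$, $R$ and $r$, and adaptation to these remains open. The information identity also relies on Gaussian covariates.

## Appendix A Auxiliary Results

*Proof of Lemma 2.2.* Part (a) follows from the two formulas
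$$B(s)=\frac{m_0}{s\sqrt{2\pi}}+\mathbb Ef(sZ),\qquad sB(s)=\frac1{\sqrt{2\pi}}\int e^{-v^2/(2s^2)}\,d\mu(v).$$
It implies the first two claims of (b). It also gives
$$B\bigl(\sqrt{a^2z^2+\theta^2b^2}\bigr)^2\le B\bigl(\sqrt{a^2z^2+b^2}\bigr)^2+\frac{b^2B(b)^2}{a^2z^2+\theta^2b^2}.$$
At $z=Z$, the last term has expectation at most $CbB(b)^2/(a\theta)$. For $b\le a$, restricting (2) to $|Z|\le b/a$ gives $J(a,b)\ge cbB(b)^2/a$. This completes (b).

For (c), the function $F=\mu*\phi_s$ is even and nonincreasing in $|v|$, since it is a convolution of symmetric unimodal measures. Hence
$$\mathbb P(|Z|\le1)\,F(v)\le\mathbb EF(|v|Z)=B(\sqrt{s^2+v^2}).\qquad∎$$

The next fact is the standard combination of Bernstein's or Hoeffding's inequality with a $1/4$-net (Vershynin, 2018, Chapters 2 and 4).

**Lemma A.1.** Let $W$ be a random matrix with at most $d$ rows and columns. Suppose that for all unit $x,y$, the variable $x^\top Wy$ is a sum of independent centered terms $\xi_i$ with
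$$\sum_i\mathbb E|\xi_i|^q\le q!\,vb^{q-2}\quad\text{for all integers }q\ge2.$$
Then $\mathbb E\|W\|\le C(\sqrt{vd}+bd)$. For symmetric $W$, it suffices to check $x=y$. If instead every $x^\top Wy$ is centered and sub-Gaussian with variance proxy $v$, then $\mathbb E\|W\|\le C\sqrt{vd}$.

**Lemma A.2.** Let $F_0$ have rank $j$, smallest nonzero singular value $\sigma$, and column-space projector $P$. Let $\widehat{\mathcal U}$ be a top-$j$ eigenspace of
$$F_0^\top F_0+F_0^\top F_1+F_1^\top F_0+E,$$
where $E$ is symmetric. Then
$$\sin_\Theta(\widehat{\mathcal U},\operatorname{row}F_0)\le\frac{5\|PF_1\|}\sigma+\frac{8\|E\|}{\sigma^2}.$$

*Proof.* We may assume that $\|PF_1\|\le\sigma/2$. The matrix $F=F_0+PF_1$ then has rank $j$, and its $j$th singular value is at least $\sigma/2$.

A unit vector in $\operatorname{row}F_0$ equals $F_0^\top y$ for some $y$ with $\|y\|\le1/\sigma$. It is therefore within $\|PF_1\|/\sigma$ of $F^\top y\in\operatorname{row}F$.

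The matrix in the statement equals $F^\top F+E-F_1^\top PF_1$. By the Davis–Kahan theorem, its top-$j$ eigenspace is within $8(\|E\|+\|PF_1\|^2)/\sigma^2$ of $\operatorname{row}F$. Add the two bounds. ∎

Define $G(v)=\mathbb E[\bar Y\mid\beta^\top X=v]$ and, under (U), $\widetilde B(s)=\int\phi_s\,dG'$. Gaussian integration by parts gives
$$\mathbb E[G(\beta^\top X)X]=\mathbb E[G'(\|\beta\|Z)]\,\beta,\qquad\mathbb E[G(\beta^\top X)(XX^\top-I)]=\widetilde B(\|\beta\|)\,\beta\beta^\top. \tag{11}$$
Both right sides are read as zero when $\beta=0$.

**Lemma A.3.** Assume (L). For a sufficiently large constant $K$, the following hold for $0<s\le1$.

(a) Under (A), $|\mathbb EG'(sZ)|\ge a_0/2$.

(b) Under (U) and (C), $cB(s)\le\widetilde B(s)\le CB(s)$.

*Proof.* In classification, $G=g$ once $K\ge1$, and $|dg'|\le(1+L^2)\mu$. Both claims follow.

In regression, $G'=\{1-\chi(g)\}g'$, where $\chi(\theta)=\mathbb P(|\theta+Z|\ge K)$. Therefore $|\mathbb EG'(sZ)-\mathbb Eg'(sZ)|\le L\,\mathbb P(|Y|\ge K)\le C/K^2$, which gives (a).

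For (b), Lebesgue measure is dominated by $\mu$, so
$$|dG'-dg'|\le\{\chi(g)+L^2|\chi'(g)|\}\,\mu .$$
The factor in braces is at most $1+L^2$. It tends to zero uniformly on each $[-U,U]$ as $K\to\infty$. Moreover,
$$\int_{|v|>U}\phi_s\,d\mu\le\sqrt2\,e^{-U^2/4}B(\sqrt2s)\le\sqrt2\,e^{-U^2/4}B(s).$$
Choosing first $U$ and then $K$ gives $|\widetilde B(s)-\int\phi_s\,dg'|\le b_0B(s)/2$. Now use (U) and (C). ∎

## Appendix B Upper-Bound Proofs

### B.1 Proof of Theorem 3.2(b)

Write $A_i=F_0+E_i$, where $F_0=\mathbb EA_i$. By (11) and Lemma A.3(a), $\operatorname{row}F_0=\mathcal V$ and $\sigma^2\ge cTn^0\lambda=cT\lambda$. The rows of $E_1$ and $E_2$ are independent and centered. Because $|\bar Y|\le K$, they are sub-Gaussian with variance proxy $C/n$.

Apply Lemma A.2 with
$$F_1=\tfrac12(E_1+E_2),\qquad E=\tfrac12(E_1^\top E_2+E_2^\top E_1).$$
The projector $P$ is deterministic and has rank $k\le d$. Lemma A.1 gives
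$$\mathbb E\|PF_1\|\le C\sqrt{d/n},\qquad\mathbb E\|E\|\le C(\sqrt{Td}+d)/n.$$
The risk is therefore at most a constant times
$$\sqrt{\frac d{Tn\lambda}}+\sqrt{\frac d{Tn^2\lambda^2}}+\frac d{Tn\lambda}.$$
The last term is the square of the first, and it can be dropped because the loss is at most one. ∎

### B.2 Proof of Theorem 3.3

Tasks with $\beta_t=0$ contribute zero to all the averages below. We repeatedly use the following inequality. If $s_t>0$ and $\operatorname{av}s_t\le s$, then
$$\operatorname{av}\bigl[B(s_t)(x^\top\beta_t)^2\bigr]\ge\tfrac12m(x)^2B(s). \tag{12}$$
It follows from Cauchy–Schwarz and the bound $1/B(s_t)\le(1+s_t/s)/B(s)$.

**Step 1: the weights.** Put $J'=\sum_j2^{-j}w_jB_j$. Then
$$0\le w\le B(r),\qquad\mathbb Ew(Z)^2\le2J',\qquad J(R,r)/20\le J'\le B(r)^2. \tag{13}$$
The first and last inequalities follow from $\sum_jw_j=B_{j_0}\le B(r)$. The second follows from $\mathbb Ew(Z)^2=\sum_{i,j}w_iw_j(4^i+4^j-1)^{-1/2}$.

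For the remaining inequality, $w_jB_j\ge(B_j^2-B_{j-1}^2)/2$, so summation by parts gives $J'\ge\frac14\sum_j2^{-j}B_j^2$. Splitting (2) at the points $|Z|=2^{-j}$, and using $B(r)\le2B_{j_0}$, gives $J(R,r)\le5\sum_j2^{-j}B_j^2$.

**Step 2: concentration.** It suffices to prove the bound $C\sqrt{d/(N\rho^4J')}$. We may therefore assume that
$$\sqrt{d/N}\le\rho^2\sqrt{J'}\le\rho^2B(r)\le L .$$
Let $H=\mathbb E\widehat H$ and $M=\mathbb E[\widehat M\mid\hat v]$, and put $\epsilon_H=\|\widehat H-H\|$ and $\epsilon_M=\|\widehat M-M\|$.

Condition on $\hat v$. For a unit vector $x\perp\hat v$, the variables $x^\top X$ and $\hat v^\top X$ are independent. By (13),
$$\mathbb E\bigl|\bar Yw(\hat v^\top X)\{(x^\top X)^2-1\}\bigr|^q\le q!\,C^qB(r)^{q-2}J'.$$
Since $B(r)\sqrt{d/N}\le L\sqrt{J'}$, Lemma A.1 gives
$$\mathbb E\epsilon_H\le C\sqrt{d/N},\qquad\mathbb E\epsilon_M\le C\sqrt{J'd/N}. \tag{14}$$

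It remains to prove the deterministic bound
$$\sin_\Theta(\widehat{\mathcal V},\mathcal V)\le C\left(\frac{\epsilon_H}{\rho^2\sqrt{J'}}+\frac{\epsilon_M}{\rho^2J'}\right). \tag{15}$$
This is trivial if $\epsilon_H>\rho^2B(r)$, so we assume the contrary.

**Step 3: the pilot direction.** By (11), $H=\operatorname{av}\widetilde B(\|\beta_t\|)\beta_t\beta_t^\top$. This matrix is positive semidefinite with range $\mathcal V$. For every orthogonal projector $Q$,
$$\|Q\hat v\|\le\frac{2(\|QH\hat v\|+\epsilon_H)}{\|H\|}. \tag{16}$$
Indeed, the bound is trivial if $\epsilon_H\ge\|H\|/2$. Otherwise the top eigenvalue of $\widehat H$ is at least $\|H\|/2$, and we apply $Q$ to the eigenvector equation. In particular,
$$\vartheta:=\operatorname{dist}(\hat v,\mathcal V)\le2\epsilon_H/\|H\|.$$

Choose a $(k-1)$-dimensional subspace $\mathcal V_0\subseteq\mathcal V\cap\hat v^\perp$, and a unit vector $v_0\in\mathcal V$ orthogonal to it. Then $\|\Pi v_0\|=\vartheta$ and
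$$\Pi\beta_t=P_{\mathcal V_0}\beta_t+(v_0^\top\beta_t)\,\Pi v_0. \tag{17}$$
We claim that
$$\|H\|\ge c\rho^2B(r),\qquad\operatorname{av}\|\Pi\beta_t\|\le\frac{Cr\,m(x)}\rho\quad\text{for all unit }x\in\mathcal V_0. \tag{18}$$
Write $\bar s=\operatorname{av}\|\beta_t\|$, so that $\rho\le\bar s\le\sqrt{\Lambda_1}$.

*Case $k\le2$.* Here $r=\rho$, and some unit vector has $m\ge\bar s/2$. By (12),
$$\|H\|\ge c\bar s^2B(\bar s)\ge c\bar s\rho B(\rho).$$
This gives the first claim, and also $\vartheta\bar s\le C\rho$. If $k=2$, then (17) yields $\operatorname{av}\|\Pi\beta_t\|\le m(x)+\vartheta\bar s\le Cm(x)$.

*Case $k\ge3$ and $\bar s\le2r$.* The first claim follows from (12) with $s=2r$. The second follows from $\operatorname{av}\|\Pi\beta_t\|\le\bar s$ and $m(x)\ge\rho$.

*Case $k\ge3$ and $\bar s>2r$.* Let $v_*$ be a top eigenvector of $\Sigma$, and put $\Pi_*=I-v_*v_*^\top$. Then $\operatorname{av}\|\Pi_*\beta_t\|^2\le r^2$, and so $m(v_*)\ge\bar s-r\ge\bar s/2$. By (12),
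$$\|H\|\ge c\bar s^2B(\bar s)\ge c\bar s\,rB(r).$$
This proves the first claim, and shows that $\epsilon_H\le Cr\|H\|/\bar s$.

Next, Cauchy–Schwarz gives
$$\|\Pi_*H\hat v\|^2\le r^2\operatorname{av}\bigl[\widetilde B(\|\beta_t\|)^2(\hat v^\top\beta_t)^2\bigr].$$
If $\|\beta_t\|\le\bar s$, then $\widetilde B(\|\beta_t\|)|\hat v^\top\beta_t|\le C\bar sB(\bar s)\le C\|H\|/\bar s$. If $\|\beta_t\|>\bar s$, then $\widetilde B(\|\beta_t\|)\le C\|H\|/\bar s^2$, so these tasks contribute at most $C\|H\|\,\hat v^\top H\hat v/\bar s^2$ to the average. It follows that $\|\Pi_*H\hat v\|\le Cr\|H\|/\bar s$.

By (16), $\|\Pi-\Pi_*\|=\|\Pi_*\hat v\|\le Cr/\bar s$. Therefore
$$\operatorname{av}\|\Pi\beta_t\|\le r+\bar s\,\|\Pi-\Pi_*\|\le Cr,$$
which completes the proof of (18).

From (18) and (13) we obtain $\vartheta\le C\epsilon_H/(\rho^2\sqrt{J'})$. This proves (15) when $k=1$.

**Step 4: the remaining directions.** Let $k\ge2$, and put $S_j=\Pi+2^{-j}\hat v\hat v^\top$. The $j$th Gaussian factor in $w$ turns the law of $X$ into $2^{-j}$ times the law of $S_jX$. Thus (11) gives
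$$M=\operatorname{av}\bigl[\omega_t\,\Pi\beta_t\beta_t^\top\Pi\bigr],\qquad\omega_t=\sum_j2^{-j}w_j\widetilde B(\|S_j\beta_t\|).$$
Let $F_0$ have rows $\sqrt{\omega_t/T}\,(P_{\mathcal V_0}\beta_t)^\top$, and let $F_1$ have rows $\sqrt{\omega_t/T}\,(v_0^\top\beta_t)(\Pi v_0)^\top$. By (17), $M=(F_0+F_1)^\top(F_0+F_1)$.

For a unit vector $x\in\mathcal V_0$, (18) and the inequality $r\le2^{-j}R$ give
$$\operatorname{av}\|S_j\beta_t\|\le2^{-j}R+\frac{Cr\,m(x)}\rho\le C2^{-j}R\,\frac{m(x)}\rho .$$
By (12) and Lemma 2.2(a),
$$\|F_0x\|^2\ge c\sum_j2^{-j}w_j\,m(x)\rho B_j\ge c\rho^2J'.$$
Hence $\operatorname{row}F_0=\mathcal V_0$ and $\sigma^2\ge c\rho^2J'$.

Since $\|S_j\beta_t\|\ge2^{-j}\|\beta_t\|$, we also have $\omega_t\le CB(r)\widetilde B(\|\beta_t\|)$. Therefore
$$\|F_1\|^2\le C\vartheta^2B(r)\|H\|\le\frac{C\epsilon_H^2B(r)}{\|H\|}\le\frac{C\epsilon_H^2}{\rho^2}.$$

Apply Lemma A.2 within $\hat v^\perp$, with $E=F_1^\top F_1+\widehat M-M$. The term $\|F_1\|^2/\sigma^2$ can be absorbed into $\|F_1\|/\sigma$, because the loss is at most one. The estimated eigenspace is thus within the right side of (15) of $\mathcal V_0$. Adjoining $\hat v$ to one subspace and $v_0$ to the other adds at most $\vartheta$. This proves (15), and (14) proves the theorem. ∎

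## Appendix C Proof of Lemma 5.2

Write $v_i=\gamma^\top X_i$ and $z_i=u^\top X_i$. Put $S^\pm=S(Y_1,v_1\pm\eta z_1)$ and $\Delta=\log(\mathcal L_{\gamma+\eta u}/\mathcal L_{\gamma-\eta u})$.

**Step 1: averaging over the sign.** Bayes' formula gives
$$\mathbb E\bigl[b\,S(Y_1,\beta^\top X_1)\bigm|D,\gamma\bigr]=\frac\eta2(S^+-S^-)+\frac\eta2(S^++S^-)\tanh\frac\Delta2 .$$
Let $d_i=h(v_i+\eta z_i)-h(v_i-\eta z_i)$, so that $|d_i|\le2L\eta|z_i|$. Then $\Delta$ is the sum of $\sum_id_i\{Y_i-g(\beta^\top X_i)\}$ and a remainder bounded by $\frac12\sum_id_i^2$. Since $n\eta^2\le1$, it follows that $\mathbb E\Delta^4\le C(n\eta^2)^2$. Also $\mathbb E(S^\pm)^4\le C$. The second term in the display thus has second moment at most $Cn\eta^4$.

For the first term, define
$$\Psi=\mu\bigl([v_1-\eta|z_1|,\,v_1+\eta|z_1|]\bigr)\,|Y_1-g(v_1)|.$$
Then $|S^+-S^-|\le\Psi+2L^2\eta|z_1|$. Conditioning on $D$ alone gives
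$$I(\pi)\le Cn^2\eta^4+Cn\eta^2\,\mathbb E\bigl(\mathbb E[\Psi\mid D]\bigr)^2. \tag{19}$$

**Step 2: three replicas.** Let $\beta,\beta',\beta''$ be independent draws from the prior, and let $\Psi'$ be $\Psi$ evaluated at $\beta'$. Jensen's inequality gives $1/\mathbb E_\pi\mathcal L_\beta\le\mathbb E_\pi[1/\mathcal L_\beta]$, and hence
$$\mathbb E\bigl(\mathbb E[\Psi\mid D]\bigr)^2=\int\frac{(\mathbb E_\pi\Psi\mathcal L_\beta)^2}{\mathbb E_\pi\mathcal L_\beta}\le\mathbb E_{\beta,\beta',\beta''}\int\Psi\Psi'\,\frac{\mathcal L_\beta\mathcal L_{\beta'}}{\mathcal L_{\beta''}}.$$
The last integral factors over observations.

Let $\tilde x$ collect the at most four coordinates of one covariate along $e_1,\dots,e_j,u$. The vectors $\beta,\beta',\beta'',\gamma,\gamma'$ lie within $3\delta_n$ of one another. Their natural parameters therefore differ by at most $\|\tilde x\|/(4\sqrt n)$. By (8), observations $2,\dots,n$ together contribute at most
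$$\bigl(\mathbb Ee^{\|\tilde x\|^2/(16n)}\bigr)^{n-1}\le C .$$

For the first observation, integrate out the response using (8). The factor $|Y_1-g(v_1)|\,|Y_1-g(v_1')|$ integrates to at most $(1+\|\tilde x\|^2)e^{\|\tilde x\|^2/16}$, where $v_1'=\gamma'^\top X_1$. With $\bar\eta=\eta(1+|z_1|)$, we also have
$$\mu\bigl([v-\eta|z_1|,\,v+\eta|z_1|]\bigr)\le C\bar\eta\,(\mu*\phi_{\bar\eta})(v).$$
The polynomial and exponential factors together are at most $Ce^{\|\tilde x\|^2/4}$. We absorb them by giving $\tilde x$ the law $N(0,2I)$. Writing $\mathbb E^*$ for expectation under that law and the prior, we obtain
$$\mathbb E\bigl(\mathbb E[\Psi\mid D]\bigr)^2\le C\eta^2\,\mathbb E^*\bigl[(\mu*\phi_{\bar\eta})(v_1)\,(\mu*\phi_{\bar\eta})(v_1')\bigr]. \tag{20}$$

**Step 3: Gaussian smoothing.** Condition on $z_1,\gamma,\gamma'$, and put $\delta=\|\gamma-\gamma'\|\le a$. Under $\mathbb E^*$, the pair $(v_1,v_1')$ is centered Gaussian with variances $2a^2$ and covariance $2a^2-\delta^2$.

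It therefore has the law of $(V+W,V+W')$ for independent centered Gaussians with
$$\operatorname{Var}W=\operatorname{Var}W'=\delta^2,\qquad\operatorname{Var}V=2a^2-\delta^2\ge a^2.$$
The conditional expectation in (20) equals
$$\mathbb E\,(\mu*\phi_s)(V)^2,\qquad s^2=\bar\eta^2+\delta^2\ge\eta^2+\delta^2. \tag{21}$$
By Lemma 2.2(b) and (c), this is at most $CJ(a,\sqrt{\eta^2+\delta^2})$. Substituting into (20) and (19) proves the lemma. ∎

**Remark C.1.** The shape of $\mu$ was used only to bound (21). If $\mu=|dh'|$ is any measure of total mass at most $2L$, then
$$\mathbb E(\mu*\phi_s)(V)^2\le\|\mu*\phi_s\|_\infty\;\mathbb E(\mu*\phi_s)(V)\le\frac{CL^2}{s\sqrt{a^2+s^2}}\le C\,\mathbb E\frac1{a^2Z^2+s^2}.$$
The right side is at most a constant times the ReLU functional $J(a,s)$, as required in Corollary 3.6.
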